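# THE COST OF ONE HIDDEN WORD IN THE STATIC WORD EMBEDDING MODEL

Claude

*Autonomous unpublished manuscript*

**Key words:** word embeddings, partition function, WORD2VEC, softmax bottleneck, characterization of the normal law, linear analogies.

**AMS Mathematics Subject Classification:** 68T50, 62E10.

**Abstract.** Suppose that windows of $N+1$ words obey the continuous bag-of-words model with nondegenerate $d$-dimensional vectors, and hide one neighbour of the word to be predicted. For fixed $d$ and $N\to\infty$, we find the exact dimension that a softmax predictor with an arbitrary encoder needs to reach total variation error $o(N^{-2})$, uniformly over a ball of contexts. For $n$ generic words it is $\min\{n-1,d(d+3)/2\}$. Dimension $d$ suffices if and only if the vectors split into a Gaussian part and independent categorical attributes, with a compatible word–context map. The error is then zero. Thus two structures usually postulated in embedding theory follow from one consistency requirement. The vocabulary may be finite or infinite. For a fixed window and vectors having a density, exact prediction in any finite dimension forces the Gaussian law.

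## 1 Introduction and main results

A static embedding model such as WORD2VEC [11] stores two vectors per word and converts their inner products into probabilities. The same vectors are expected to work however much of the surrounding text is visible. Mathematical studies of these models usually begin by postulating a structure for the vectors. Two postulates are common:

- the vectors are Gaussian, possibly up to a scalar factor, which gives concentration of the partition function [3, 4, 13];
- a word is a list of independent attributes, which gives linear analogies [9].

Our starting point is the paper of K. Mynbaev and Zh. Assylbekov [13]. They assume Gaussian word vectors, take context vectors to be their orthogonal images, and prove that the partition function tends to 1 when the covariance decays fast enough with the dimension. Their motivation is the conjecture of [4] that context vectors are reflections of word vectors in about half of the dimensions.

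We argue in the opposite direction, from the partition function to the vectors. When one word of a window is hidden, the partition function enters the prediction of the other words. We compute how many extra dimensions this costs. We then show that the cost vanishes only for the two structures listed above and their products.

Some neighbouring facts are known. Predictions of masked language models under different masks are inconsistent in experiments [16]. A softmax layer bounds the rank of the matrix of log-probabilities [15]. Pairwise binary models are not closed under marginalization, and their marginals can be approximated by series expansion [7]. Under a Gaussian assumption, contrastive representations allow closed-form inference over unobserved steps [8]. To our knowledge, neither the dimension formula nor the necessity statements below have been obtained before.

### 1.1 Notation

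We write $|x|$ for the Euclidean norm, $x\cdot y=\sum x_ky_k$ (also for complex vectors), and $\|A\|$ for the operator norm. The space $\mathrm{Sym}$ of real symmetric $d\times d$ matrices has the inner product $\mathrm{Tr}(AC)$, and $\perp$ refers to it. The total variation distance is the $L^1$ distance between densities. The letters $K,\kappa$ denote positive constants that may change from line to line. Throughout, $\alpha=1/N$.

### 1.2 Word modelling and main question

A vocabulary is a probability space $(\mathcal W,p)$, finite or infinite. A word $i$ has a word vector $w_i\in\mathbb R^d$ and a context vector $c_i\in\mathbb R^d$, both measurable in $i$. The partition function is

$$Z(u)=\int e^{u\cdot c_i}\,p(di).$$

For a finite vocabulary, $Z(w_j)$ is the quantity $Z_j$ of [13]. The continuous bag-of-words (CBOW) model predicts a word from $N$ neighbours by

$$P(di\mid j_1,\dots,j_N)=\frac{e^{\bar w\cdot c_i}}{Z(\bar w)}\,p(di),\qquad \bar w=\frac1N\sum_{s=1}^N w_{j_s}.\tag{1.1}$$

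The case $N=1$ is the model of [13]. We treat $p$ as the weight in (1.1) and do not require it to equal the word frequencies. The law (1.1) is unchanged by the *changes of coordinates* $c\mapsto Tc+t$, $w\mapsto T^{-\top}w$.

Now hide one neighbour and call the remaining list $J=(j_1,\dots,j_{N-1})$ the *context*. A *softmax of dimension $D$* is a family of probability laws

$$\widetilde P(di\mid J)\propto \exp\{b(i)+h(J)\cdot f(i)\}\,p(di),\qquad f(i),\,h(J)\in\mathbb R^D.\tag{1.2}$$

The measurable functions $b,f,h$ are arbitrary and may depend on $N$. In particular, the output vectors may be retrained and $h$ may be any neural network.

**Question.** What dimension $D$ is needed to predict a word when one of its neighbours is hidden? For which embeddings is $D=d$ enough?

### 1.3 Main results

**Assumption 1.** Neither $w_i$ nor $c_i$ lies in a fixed affine hyperplane for almost all $i$.

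Call $N\ge2$ *admissible* if there is a law on $\mathcal W^{N+1}$, with positive density with respect to $p^{\otimes(N+1)}$, under which each word given the others obeys (1.1).

**Assumption 2.** Infinitely many $N$ are admissible. Limits are taken along these $N$.

Lemma 2.1 shows that, after a shift of the context vectors, $w_i=Bc_i$ with $B$ symmetric and invertible. We always make this shift. In suitable coordinates the relation becomes $c_i=Qw_i$ with $Q=\mathrm{diag}(\pm1)$. For a finite vocabulary this relation, conversely, makes every $N$ admissible. By the same lemma, the true law of a word given $J$ is

$$P_{N,u}(di)\propto e^{u\cdot c_i}\,Z\!\left(u+\frac{w_i}{N}\right)p(di),\qquad u=u(J)=\frac1N\sum_{s=1}^{N-1}w_{j_s}.\tag{1.3}$$

Let $\nu$ be the law of $c_i$ under $p$, let $S$ be its support, and let $\Omega$ be the interior of the convex hull of $BS$. Fix a closed ball $U\subset\Omega$ of arbitrarily small positive radius. The best error in dimension $D$ is

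$$\varepsilon_N(D)=\inf_{b,f,h}\ \operatorname*{ess\,sup}_{J:\ u(J)\in U}\big\|P_{N,u(J)}-\widetilde P(\cdot\mid J)\big\|_{TV}.$$

On the interior $\Theta$ of $\{Z<\infty\}$, which contains $\Omega$, put

$$\Lambda=\log Z,\qquad m=\nabla\Lambda,\qquad H=\nabla^2\Lambda .$$

Two subspaces of $\mathrm{Sym}$ govern the answer:

$$\mathcal Q=\{A:\ c^\top Ac\text{ agrees on }S\text{ with an affine function of }c\},$$

$$\mathcal C=\{A:\ \mathrm{Tr}(AH(u))\text{ is an affine function of }u\in\Theta\}^{\perp}.$$

The *defect* of the model is

$$\delta=\dim \mathcal C-\dim(B\mathcal CB\cap\mathcal Q).$$

Equivalently, it is the dimension, modulo affine functions, of the space of functions $c^\top BCBc$ on $S$, where $C\in\mathcal C$.

**Theorem 1.1.** *Under Assumptions 1 and 2, for all large admissible $N$,*

$$\kappa N^{-2}\le\varepsilon_N(D)\le KN^{-2}\quad\text{if } d\le D<d+\delta,$$

$$\varepsilon_N(D)\le KN^{-3}\quad\text{if } D\ge d+\delta .$$

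*The constants depend on the model and on $U$.*

We say that the model *splits* if, in suitable coordinates, $c=(c^0,\dots,c^r)$ and $w=(w^0,\dots,w^r)$, where

1. the blocks $c^0,\dots,c^r$ are independent under $p$;
2. $c^0$ is a nondegenerate Gaussian vector;
3. each $c^a$ with $a\ge1$ is an *attribute*, that is, it takes $d_a+1$ affinely independent values in $\mathbb R^{d_a}$;
4. $w^a$ is an invertible linear image of $c^{\sigma(a)}$, where $\sigma$ is an involution of $\{0,\dots,r\}$ fixing $0$.

Either kind of block may be absent. The central result is the following.

**Theorem 1.2.** *Under Assumptions 1 and 2, the following are equivalent:*

(i) $\liminf N^2\varepsilon_N(d)=0$;

(ii) $\delta=0$;

(iii) *the model splits;*

(iv) *for every admissible $N$, the law (1.3) is, for almost all contexts, exactly a softmax with the original vectors $f(i)=c_i$.*

So the error in dimension $d$ is either zero or of exact order $N^{-2}$. In the first case, each vector is the sum of a Gaussian component and one vector per attribute. Changing the value of an attribute then adds the same vector whatever the other attributes are, which is the relation *king − man = queen − woman*. A finite vocabulary without such relations needs all quadratic features.

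**Corollary 1.1.** *Let Assumptions 1 and 2 hold for a vocabulary of $n$ words with distinct vectors and positive weights. Suppose that no four distinct words satisfy $w_i-w_k=w_l-w_j$. Then $d+\delta+1$ is the dimension of the space of polynomials of degree at most two restricted to $S$. In particular, if $w_1,\dots,w_n$, $n>d$, are independent nondegenerate Gaussian vectors and $c_i=Qw_i$, then almost surely*

$$d+\delta=\min\{n-1,\ d(d+3)/2\}.$$

For $d=300$ and large $n$ this dimension is $45\,450$. A finite sample is never exactly Gaussian, so for finite vocabularies the constant in front of $N^{-2}$ matters. The next statement is uniform in the size of the vocabulary.

**Corollary 1.2.** *For every $d$ and $\rho,\eta>0$ there are $\kappa>0$ and $N_0$ with the following property. Suppose that $c_i=Qw_i$, $\int e^{|c|^2/\rho^2}d\nu\le2$, and the covariance matrix of $\nu$ is at least $\rho^{-2}I$. Suppose that, for one admissible $N\ge N_0$, a softmax of dimension $d$ is within $\kappa N^{-2}$ of (1.3) for almost all contexts. Then $\nu$ is within Lévy–Prokhorov distance $\eta$ of a law that satisfies 1–3 in suitable coordinates. If every slab of width $1/\rho$ has $\nu$-measure at most $1/(d+2)$, this law can be taken Gaussian.*

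When the vectors have a density, the window need not be long and $D$ need not be close to $d$.

**Theorem 1.3.** *Let Assumption 1 hold, let one $N\ge2$ be admissible, and let $\nu$ be absolutely continuous. Then (1.3) coincides, for almost all contexts, with a softmax of some finite dimension if and only if $\nu$ is Gaussian.*

For $N=2$, the law (1.3) is that of a word given a single neighbour. Hence, among vectors with a density, only Gaussian ones allow CBOW to be exact for triples and skip-gram to be exact for pairs. The density cannot be omitted. If $p$ is the Poisson law with mean 1 and $c_i=-w_i=i$, then $\Lambda(u+w_i/N)=e^ue^{-i/N}-1$, so dimension two is exact.

These results derive a reflection, but they do not force it to act in half of the dimensions. Two attributes exchanged by $\sigma$ contribute equally many signs $+1$ and $-1$. However, $\nu=\mathcal N(0,sI)$ with $0<s<1$ gives a split model satisfying Assumption 2 for every $Q$.

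Section 2 collects preliminary facts. Theorem 1.1 is proved in Section 3, Theorem 1.2 and the corollaries in Section 4, and Theorem 1.3 in Section 5.

## 2 Auxiliary statements

For $u\in\Theta$, the tilted law $\nu_u(dc)=e^{u\cdot c-\Lambda(u)}\nu(dc)$ has mean $m(u)$ and positive definite covariance $H(u)$. The function $\Lambda$ is real analytic, and $m$ is a diffeomorphism of the convex set $\Theta$ onto an open set.

We use Landau's theorem [14, Chapter II, §5]: the Laplace transform of a positive measure on $\mathbb R$ has no analytic continuation through a finite endpoint of its interval of convergence.

The first lemma is a case of the classical compatibility conditions for conditional exponential families [2, 5]. A similar symmetry argument appears in [4].

**Lemma 2.1.** *Let Assumption 1 hold and let $N$ be admissible. After a shift of the context vectors, $w_i=Bc_i$ almost everywhere, with $B$ symmetric and invertible. Given $J$, the other two words $i,k$ have density proportional to*

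$$\exp\{u\cdot(c_i+c_k)+\alpha\,c_i^\top Bc_k\}.\tag{2.1}$$

*Proof.* By (1.1), the logarithm of the joint density has two representations,

$$c_i\cdot(u+\alpha w_k)+\varphi(k,J)=c_k\cdot(u+\alpha w_i)+\psi(i,J).\tag{2.2}$$

Taking differences in $i$ and in $k$ gives, almost everywhere,

$$(c_i-c_{i'})\cdot(w_k-w_{k'})=(w_i-w_{i'})\cdot(c_k-c_{k'}).$$

By Assumption 1 and Fubini's theorem, we can fix $i'$, $k'$ and $d$ values of $k$ so that the vectors $c_k-c_{k'}$ form a basis and the identity holds for almost all $i$. Hence $w_i=Bc_i+t$. Substitution shows that $B=B^\top$, and Assumption 1 makes $B$ invertible. Shifting $c_i$ by $B^{-1}t$ removes $t$.

With this shift, (2.2) shows that $\varphi(k,J)-u\cdot c_k$ depends only on $J$. This proves (2.1). □

Integrating (2.1) over $k$ gives (1.3). Writing $B=T^\top QT$ gives the coordinates in which $c_i=Qw_i$. Conversely, if $w=Bc$ with $B$ symmetric, the function $\exp\{\alpha\sum_{s<t}c_{i_s}^\top Bc_{i_t}\}$ defines a law with conditionals (1.1) whenever it is integrable.

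**Lemma 2.2.** *Let Assumption 1 hold and let some $N_1$ be admissible. Then $\Omega\subset\Theta$. For every $r\ge0$, the integrals*

$$\int(1+|c|)^r e^{u\cdot c}Z(u+\alpha Bc)\,\nu(dc)$$

*are bounded above and bounded away from zero, uniformly in $u\in U$ and large $N$.*

*Proof.* The convex set $\{Z<\infty\}$ contains $\bar w$ almost surely. Its closure therefore contains $BS$, and its interior contains $\Omega$.

By Hölder's inequality, the function

$$F(s,t,\alpha)=\iint e^{s\cdot c+t\cdot c'+\alpha c^\top Bc'}\nu(dc)\,\nu(dc')$$

is log-convex. By (2.1), it is finite at some point $(u_*,u_*,1/N_1)$. Let $(s,t)$ range over a compact subset of $\Omega^2$, and write

$$(s,t,\alpha)=\lambda(u_*,u_*,1/N_1)+(1-\lambda)(\tilde s,\tilde t,0),\qquad\lambda=\alpha N_1 .$$

For small $\alpha$, the points $(\tilde s,\tilde t)$ stay in a compact subset of $\Omega^2$, where $F(\tilde s,\tilde t,0)=Z(\tilde s)Z(\tilde t)$ is bounded. So $F(s,t,\alpha)$ is bounded. Take $t=u$, and let $s$ be $u$ plus or minus a small fixed multiple of a coordinate vector. This bounds an exponential moment, and hence all the required integrals.

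For the lower bound, restrict the integral to a bounded set of positive measure. □

The next lemma is the key to the classification. It holds for every law $\nu$ with $\Theta\ne\emptyset$ that is not carried by a hyperplane.

**Lemma 2.3.** *We have $\mathcal Q\cap\mathcal C^\perp=\{0\}$. In particular, $\dim\mathcal Q\le\dim\mathcal C$.*

*Proof.* Let $c^\top Ac=a\cdot c+a_0$ on $S$. Integrating against $\nu_u$ gives

$$\mathrm{Tr}(AH)=a\cdot m+a_0-m^\top Am.\tag{2.3}$$

Suppose that this function of $u$ is affine, with gradient $y$. Then

$$H\xi=y,\qquad\text{where }\ \xi(u)=a-2Am(u).$$

Differentiate once more. By the symmetry of third derivatives, the derivative of $H$ in the direction $\xi$ is $2HAH$.

Let $u(t)$ be a local solution of $u'=\xi(u)$. Along it, $m'=H\xi=y$, so $u''=-2Ay$ is constant. Thus $\mathrm{Tr}(AH(u(t)))$ is a polynomial in $t$ of degree at most two. On the other hand, $(AH)'=2(AH)^2$, and therefore

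$$0=\frac{d^3}{dt^3}\mathrm{Tr}(AH)=48\,\mathrm{Tr}\big[(AH)^4\big]=48\,\mathrm{Tr}\big[(H^{1/2}AH^{1/2})^4\big].$$

The matrix $H^{1/2}AH^{1/2}$ is symmetric, so it vanishes. Hence $A=0$. □

## 3 Rates of convergence in Theorem 1.1

Write $q_A(c)=c^\top BABc$. Fix affinely independent points $u_0,\dots,u_d$ in the interior of $U$. Let $\widehat H$ be the affine matrix function that agrees with $H$ at these points, and put

$$C(u)=H(u)-\widehat H(u).$$

A symmetric matrix $A$ is orthogonal to all $C(u)$, $u\in\operatorname{int}U$, exactly when $\mathrm{Tr}(AH)$ is affine on $U$. By analyticity, it is then affine on $\Theta$. So these matrices $C(u)$ span $\mathcal C$.

The density of $P_{N,u}$ is proportional to $e^\ell$, where $\ell=u\cdot c+\Lambda(u+\alpha Bc)-\Lambda(u)$. Uniformly for $u\in U$ and $|c|\le\sqrt N$, Taylor's formula gives

$$\ell=v(u)\cdot c+\frac{\alpha^2}{2}q_{H(u)}(c)+O(\alpha^3|c|^3),\qquad v(u)=u+\alpha Bm(u).\tag{3.1}$$

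**Lemma 3.1.** *We have $\varepsilon_N(d)=O(\alpha^2)$ and $\varepsilon_N(d+\delta)=O(\alpha^3)$.*

*Proof.* We first define an approximation $\tilde\ell$ on $E=\{|c|\le\sqrt N\}$. In dimension $d$, take $\tilde\ell=v(u)\cdot c$.

For dimension $d+\delta$, choose $C_1,\dots,C_\delta\in\mathcal C$ such that the $q_{C_k}$ form a basis of $\{q_C:C\in\mathcal C\}$ modulo affine functions on $S$. Then, on $S$,

$$q_{C(u)}=\sum_{k=1}^{\delta}\beta_k(u)q_{C_k}+a(u)\cdot c+a_0(u),$$

with coefficients bounded on $U$. Let $H_0=\widehat H(0)$, and let $H_1,\dots,H_d$ be the partial derivatives of $\widehat H$. Put

$$\tilde\ell=\sum_{l=1}^d\Big(v_l+\frac{\alpha^2}2a_l\Big)\Big(c_l+\frac{\alpha^2}2q_{H_l}\Big)+\frac{\alpha^2}2\Big(\sum_{k=1}^{\delta}\beta_kq_{C_k}+q_{H_0}+a_0\Big),$$

where $l$ indexes coordinates. Apart from the term containing $a_0(u)$, which disappears on normalization, this has the form (1.2) with $D=d+\delta$.

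Since $v(u)=u+O(\alpha)$, (3.1) shows that

$$|\tilde\ell-\ell|\le K\alpha^j(1+|c|)^j\quad\text{on }E\cap S,$$

with $j=2$ in the first case and $j=3$ in the second. The right side is bounded on $E$. Outside $E$, set $f=0$ and $b=-N$. There $\alpha^3|c|^6\ge1$, so Lemma 2.2 gives

$$\int|e^{\tilde\ell}-e^\ell|\,d\nu\le K\alpha^j\int(1+|c|)^je^\ell d\nu+\alpha^3\int|c|^6e^\ell d\nu+Ke^{-N}=O(\alpha^j).$$

The integral $\int e^\ell d\nu$ is bounded away from zero, so the estimate survives normalization. □

**Lemma 3.2.** *If $D\ge d$ and $\liminf N^2\varepsilon_N(D)=0$, then $D\ge d+\delta$.*

*Proof.* Along a subsequence, choose softmax models with errors at most $\eta_N$, where $0<\eta_N=o(\alpha^2)$. Add finitely many points of $\operatorname{int}U$ to $u_0,\dots,u_d$. Also fix finitely many points $s_l\in S$, with $s_0,\dots,s_d$ affinely independent.

*Step 1. Choice of contexts and words.* Each $u_k$ is a convex combination of finitely many points of $BS$. Use words with vectors near these points, in approximately the corresponding proportions. This shows that any neighbourhood of $u_k$ contains $u(J)$ with positive probability when $N$ is large. So there are contexts with $u_{k,N}\to u_k$ at which the error is at most $\eta_N$.

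Let $g_k$ and $\tilde g_k$ be the true and approximate densities at these contexts. By Lemma 2.2, $g_k\ge\kappa$ on any fixed bounded set of vectors. By Markov's inequality, the words in that set with $|\tilde g_k/g_k-1|>\alpha\sqrt{\eta_N}$ have $p$-measure $O(\sqrt{\eta_N}/\alpha)=o(1)$. Every neighbourhood of $s_l$ has positive measure. Hence we can choose words $i_l$, depending on $N$, such that

$$c_{i_l}\to s_l,\qquad \log\tilde g_k(i_l)=\log g_k(i_l)+o(\alpha^2)\quad\text{for all }k,l.$$

*Step 2. Comparison of ranks.* For an array $(x_{kl})_{k,l\ge0}$, call $(x_{kl}-x_{k0}-x_{0l}+x_{00})_{k,l\ge1}$ its double difference. By (1.2), the double difference $M$ of $\log\tilde g_k(i_l)$ has rank at most $D$. By (3.1),

$$M=X_NY_N^\top+\frac{\alpha^2}2\big(R+o(1)\big).$$

Here $X_N$ has rows $v(u_{k,N})-v(u_{0,N})$, $Y_N$ has rows $c_{i_l}-c_{i_0}$, and $R$ is the double difference of $q_{H(u_k)}(s_l)$.

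The upper $d\times d$ blocks of $X_N$ and $Y_N$ have invertible limits. From each row $k>d$ of $M$, subtract the combination of the first $d$ rows that cancels the $k$-th row of $X_N$. Do the same with the columns, using $Y_N$. The coefficients of these combinations converge, and we obtain

$$\begin{pmatrix}M_{11}&O(\alpha^2)\\ O(\alpha^2)&\frac{\alpha^2}2(R'+o(1))\end{pmatrix},$$

where $M_{11}$ has an invertible limit. The entry $R'_{kl}$ is the value at $s_l$ of $q_{C(u_k)}$ minus its affine interpolant at $s_0,\dots,s_d$.

The Schur complement of $M_{11}$ equals $\frac{\alpha^2}2(R'+o(1))$ and has rank at most $D-d$. Therefore $\operatorname{rank}R'\le D-d$. Since the matrices $C(u)$ span $\mathcal C$, the points $u_k$ and $s_l$ can be chosen so that $\operatorname{rank}R'=\delta$. □

Theorem 1.1 follows from Lemmas 3.1 and 3.2, because $\varepsilon_N(D)$ is nonincreasing in $D$.

## 4 Splitting of the vectors in Theorem 1.2

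**Proposition 4.1.** *Let $\nu$ be a law on $\mathbb R^d$, not carried by a hyperplane, with $\Theta\neq\emptyset$. Suppose that $B\mathcal CB\subset\mathcal Q$ for a symmetric invertible matrix $B$. Then $c\sim\nu$ and $w=Bc$ satisfy 1–4 in suitable coordinates.*

Step 5 below uses the symmetry of third cumulants, a standard device in the theory of quadratic variance functions [6]. That theory originates in [12]. We do not need its classification results.

*Proof.* *Step 1. The covariance is a polynomial.* The hypothesis gives $\dim\mathcal C\le\dim\mathcal Q$. By Lemma 2.3,

$$\dim\mathcal C=\dim\mathcal Q,\qquad \mathrm{Sym}=\mathcal Q\oplus\mathcal C^\perp.\tag{4.1}$$

For $A\in\mathcal Q$, the function $\mathrm{Tr}(AH)$ is quadratic in $m$ by (2.3). For $A\in\mathcal C^\perp$, it is affine in $u$. Hence

$$H(u)=V(m(u))+L(u),\tag{4.2}$$

where $V$ is a polynomial of degree at most two and $L$ is affine, both with values in $\mathrm{Sym}$.

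*Step 2. Nonnegative matrices in $\mathcal C^\perp$.* Let $G$ be the space of vectors $g$ for which $H(u)g$ does not depend on $u$. We claim that

$$A\in\mathcal C^\perp,\ A\ge0\quad\Longrightarrow\quad\operatorname{range}A\subset G.\tag{4.3}$$

Choose coordinates $u=(x,y)$ in which $A=\mathrm{diag}(I,0)$. Then the Laplacian $\Delta_x\Lambda$ is affine.

First we show that $\Theta$ is invariant under shifts in $x$. Take $u\in\Theta$ and $g\in\operatorname{range}A$, and suppose that $u+tg$ leaves $\Theta$ at a finite time $t_1>0$. On $[0,t_1)$ we have $g^\top Hg\le|g|^2\Delta_x\Lambda\le K$. Also $\|H\|\le K(1+|m|^2)$ by (4.2). Consequently,

$$|m'|=|Hg|\le(\|H\|\,g^\top Hg)^{1/2}\le K(1+|m|),$$

and $m$ stays bounded. It solves the polynomial equation $m'=(V(m)+L(u+tg))g$, so it continues analytically through $t_1$. The same is true of $Z(u+tg)$, whose logarithmic derivative is $g\cdot m$. By Landau's theorem, $Z(u+tg)$ is finite for some $t>t_1$. Convexity then gives $u+t_1g\in\Theta$, a contradiction.

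The affine function $\Delta_x\Lambda$ is nonnegative for all $x$, so it does not depend on $x$. For fixed $y$, the entries of $\nabla_x^2\Lambda$ are therefore bounded harmonic functions of $x$. By Liouville's theorem,

$$\Lambda=\tfrac12x^\top\Gamma(y)x+\varphi(y)\cdot x+\psi(y),$$

with $\mathrm{Tr}\,\Gamma$ affine. Let primes denote derivatives along any line in $y$. Convexity gives

$$\tfrac12x^\top\Gamma''x+\varphi''\cdot x+\psi''\ge0\quad\text{for all }x.$$

Thus $\Gamma''\ge0$. Its trace is zero, so $\Gamma''=0$, and then $\varphi''=0$. Positivity of $H$ now gives $|\Gamma'x+\varphi'|^2\le\|\Gamma\|\psi''$ for all $x$, whence $\Gamma'=0$. So $\Gamma$ is constant and $\varphi$ is affine, which proves (4.3).

If $g\in G$, then $g^\top H(u)g'$ is constant for every $g'$, and so $Cg=0$ for all $C\in\mathcal C$. The converse follows from (4.3) with $A=gg^\top$. Thus

$$G=\bigcap_{C\in\mathcal C}\ker C.\tag{4.4}$$

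*Step 3. Removal of the Gaussian block.* The $H(u)$-orthogonal complement of $G$ does not depend on $u$. In coordinates adapted to $G$ and this complement, $H$ is block diagonal and its first block is constant. Locally, $\Lambda$ is thus a quadratic function of the first block of variables plus a function of the second. By uniqueness of Laplace transforms, a tilt of $\nu$ is the product of a nondegenerate Gaussian law and another law. Undoing the tilt preserves this form. Denote the second factor of $\nu$ by $\nu'$.

Now $S=\mathbb R^{d_0}\times S'$, where $S'$ spans its space affinely. For $A\in\mathcal Q$, the part of $c^\top Ac$ that is quadratic in $c^0$ must vanish, and the coefficient of $c^0$ must be constant on $S'$. Hence the first $d_0$ rows and columns of $A$ are zero.

For $g$ in the first coordinate block, it follows that $BCBg=0$ for all $C\in\mathcal C$. By (4.4), $Bg\in G$. Being symmetric, $B$ is therefore block diagonal. Its second block and $\nu'$ satisfy the hypotheses of the proposition, with $G=\{0\}$. From now on we assume that $G=\{0\}$ and $d\ge1$.

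*Step 4. The support is finite.* By (4.3), $\mathcal C^\perp$ contains no nonzero nonnegative matrix. By separation of convex sets, $\mathcal C$ contains a positive definite matrix, and then so does $\mathcal Q$. Thus $S$ lies on an ellipsoid. In particular, $\Theta=\mathbb R^d$ and $H$ is bounded. So $\mathrm{Tr}(AH)$ is constant for $A\in\mathcal C^\perp$, and we may take $L=0$ in (4.2).

Suppose that $S$ is infinite. The complex solutions of the equations $c^\top Ac=a\cdot c+a_0$, $A\in\mathcal Q$, form an algebraic set containing $S$. An infinite complex algebraic set is unbounded. A limiting direction $\xi\in\mathbb C^d\setminus\{0\}$ of this set satisfies $\xi^\top A\xi=0$ for all $A\in\mathcal Q$.

Put $\zeta=B\xi$. Then $\zeta^\top C\zeta=0$ for all $C\in\mathcal C$, so the real and imaginary parts of $\zeta\zeta^\top$ belong to $\mathcal C^\perp$. Hence $\partial_\zeta^2\Lambda$ and $\partial_{\bar\zeta}^2\Lambda$ are constant, and all third derivatives along $\zeta,\bar\zeta$ vanish. For a nonzero $g\in\{\operatorname{Re}\zeta,\operatorname{Im}\zeta\}$, the function $\Lambda(tg)$ is then a strictly convex quadratic polynomial. This is impossible, since $|\Lambda(tg)|\le K|t|$ when $S$ is bounded.

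*Step 5. The law is a product of attributes.* The finite set $S$ lies on an ellipsoid, so all its points are vertices of its convex hull $\Pi$. Let $F$ be a face of $\Pi$. Adding to $u$ a large multiple of a vector exposing $F$, and passing to the limit, we see that the identity

$$\text{covariance}=V(\text{mean})$$

also holds for every tilt of $\nu$ conditioned on $F$. The means of these tilts fill a relatively open subset of $F$.

For this step, translate a vertex to the origin. If $[0,e]$ is an edge, the conditioned laws have two atoms, and

$$V(\lambda e)=\lambda(1-\lambda)ee^\top .$$

So the linear part $V_1$ of $V$ satisfies $V_1(e)=ee^\top$. For any vector $a$, the edge vector $e$ is an eigenvector of the linear map $x\mapsto V_1(x)a$, with eigenvalue $e\cdot a$. For generic $a$ these eigenvalues are distinct. Thus the edge vectors at $0$ are linearly independent. They generate the tangent cone of $\Pi$, so they form a basis $e_1,\dots,e_d$. We use it as the coordinate basis.

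Each set $\Pi\cap\{m_k=0\}$ is now a facet, and the $k$-th row of $V$ vanishes on it. So this row is divisible by $m_k$. Together with the formula on the edges, this gives

$$V_{kl}=-\beta_{kl}m_km_l\quad(k\ne l),\qquad V_{kk}=m_k\Big(1-m_k-\sum_{l\ne k}\gamma_{kl}m_l\Big).$$

The third derivatives

$$\Lambda_{klr}=\sum_sV_{rs}\frac{\partial V_{kl}}{\partial m_s}$$

are symmetric in $k,l,r$. This holds on an open set of values of $m$, and hence identically.

Compare the expressions for $\Lambda_{kkl}$ and $\Lambda_{klk}$ at $m_k=x$, $m_l=y$, with the other coordinates zero. Write $\beta=\beta_{kl}$, $\gamma=\gamma_{kl}$ and $\gamma'=\gamma_{lk}$. After division by $xy$,

$$-\beta(1-2x-\gamma y)-\gamma(1-y-\gamma'x)=-\beta(1-x-\gamma y)+\beta^2x.$$

The constant terms give $\gamma=0$. The coefficients of $x$ then give $\beta\in\{0,1\}$. For distinct $k,l,r$,

$$\Lambda_{klr}=\beta_{kl}(\beta_{kr}+\beta_{lr})m_km_lm_r .$$

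Its symmetry shows that $\beta_{kl}=\beta_{lr}=1$ implies $\beta_{kr}=1$.

The indices therefore fall into classes $I_a$, and $V$ is block diagonal with blocks $\mathrm{diag}(m^a)-m^a(m^a)^\top$. Since $H$ is positive definite, $m_k>0$ and $\sum_{k\in I_a}m_k<1$. The inverse of the map $u\mapsto m$ has Jacobian $V^{-1}$. So does the map with coordinates

$$\log\frac{m_k}{1-\sum_{l\in I_a}m_l},\qquad k\in I_a.$$

The two maps differ by a constant vector. Solving for $m$ and integrating, we find constants $\theta_k$ such that

$$\Lambda(u)=\sum_a\log\Big(1+\sum_{k\in I_a}e^{u_k+\theta_k}\Big)+\text{const}.$$

This is the logarithm of the Laplace transform of a product of attributes.

*Step 6. The form of $B$.* Every function of a single attribute is affine on its values. Hence $\mathcal Q$ contains all symmetric block diagonal matrices. The space $\mathcal C$ consists of block diagonal matrices, because $H$ is block diagonal. By (4.1), both spaces equal the space of all symmetric block diagonal matrices.

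Let $E_a$ be the coordinate subspace of the class $I_a$. For $x\in E_a$ we have $xx^\top\in\mathcal C$, so $(Bx)(Bx)^\top$ is block diagonal. Thus $Bx$ lies in a single block. A real vector space is not a finite union of proper subspaces, so $BE_a\subset E_{\sigma(a)}$ for some $\sigma(a)$. Symmetry of $B$ gives $\sigma(\sigma(a))=a$, and invertibility gives $BE_a=E_{\sigma(a)}$. □

*Proof of Theorem 1.2.* Lemma 3.2 gives (i)⇒(ii), and Proposition 4.1 gives (ii)⇒(iii). If the model splits, then

$$\Lambda(u+\alpha w)=\sum_{a=0}^r\Lambda_a(u^a+\alpha w^a).$$

The function $\Lambda_0$ is quadratic. Its term is therefore the sum of a function of $u$, a function of the word, and a bilinear form in $u^0$ and $c^0$. For fixed $u$, each remaining term is a function of the single attribute $c^{\sigma(a)}$, and hence is affine in it. So (1.3) has the form (1.2) with $f(i)=c_i$, which is (iv). Clearly (iv) implies (i). □

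*Proof of Corollary 1.1.* Let $A\in\mathcal C^\perp$. The affine function $\mathrm{Tr}(AH)$ is bounded and tends to zero along a ray exposing a vertex, so it vanishes. Thus

$$0=Z^2\,\mathrm{Tr}(AH)=\sum_{i<j}p_ip_j\,e^{u\cdot(c_i+c_j)}(c_i-c_j)^\top A(c_i-c_j).$$

By hypothesis the sums $c_i+c_j$ are distinct, so every coefficient is zero. Polarization and Assumption 1 give $A=0$. Hence $\mathcal C=\mathrm{Sym}$, which proves the first claim.

Polynomials of degree at most two form a space of dimension $1+d(d+3)/2$. Outside a proper algebraic set of configurations, their evaluation matrix at $n$ points has full rank and the pairwise sums are distinct. This proves the second claim. □

*Proof of Corollary 1.2.* Otherwise there is a sequence of counterexamples with $N\to\infty$ and errors $o(N^{-2})$. Pass to a subsequence along which $Q$ is fixed and the laws converge weakly to some $\nu$. By the exponential moment bound, $\nu$ has covariance at least $\rho^{-2}I$, and the functions $\Lambda$ converge locally uniformly on $\mathbb R^d$ with all derivatives.

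Take $U$ and the points $u_k,s_l$ for the limit law $\nu$. The proof of Lemma 3.2 uses only the following three facts, all of which hold along the sequence.

- Neighbourhoods of points of $S$ eventually have mass bounded away from zero. This follows from weak convergence.
- The true densities are bounded below on bounded sets. Indeed, their normalizing constants are bounded, by the moment bound and the inequality $2|c^\top Qc'|\le|c|^2+|c'|^2$.
- The expansion (3.1) holds uniformly on bounded sets, and $m$, $H$ converge to those of $\nu$.

Hence $Q\mathcal CQ\subset\mathcal Q$ for $\nu$. By Proposition 4.1, $\nu$ satisfies 1–3 in suitable coordinates, a contradiction.

Under the slab condition, every hyperplane has $\nu$-measure at most $1/(d+2)$. An attribute would have a value of probability at least $1/(d+1)$. So $\nu$ is Gaussian, and the same contradiction proves the last claim. □

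## 5 Normality of the vectors in Theorem 1.3

If $\nu$ is Gaussian, the computation in the proof of Theorem 1.2 shows that dimension $d$ is exact. Suppose, conversely, that (1.3) has the form (1.2). Step 1 below is the classical argument for finite-dimensional spaces of translates [1]. Inequality (5.1) is familiar from proofs of Marcinkiewicz's theorem [10].

*Step 1. $\Lambda$ is an exponential polynomial.* Comparing logarithms in (1.2) and (1.3), we see that the kernel $\Lambda(u(J)+\alpha w_i)$ agrees almost everywhere with one of rank at most $r=D+d+2$. The laws of $u(J)$ and $\alpha w_i$ are absolutely continuous. They are carried by the open convex sets $\Omega_1=(1-\alpha)\Omega$ and $\Omega_2=\alpha\Omega$, whose sum is $\Omega$. So the analytic function

$$\det\big[\Lambda(x_k+y_l)\big]_{k,l=0}^r,\qquad x_k\in\Omega_1,\ y_l\in\Omega_2,$$

vanishes on a set of positive Lebesgue measure, and hence identically.

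The functions $\Lambda(\cdot+y)$, $y\in\Omega_2$, therefore span a finite-dimensional space on $\Omega_1$. Taking limits of difference quotients in $y$ shows that this space contains all their derivatives. Thus $\Lambda$ satisfies a nontrivial linear differential equation with constant coefficients in each variable. It follows that

$$\Lambda(u)=\sum_\zeta R_\zeta(u)e^{\zeta\cdot u},$$

a finite sum with polynomials $R_\zeta$ and exponents $\zeta\in\mathbb C^d$.

In particular, $\Lambda$ extends to an entire function. Landau's theorem, applied on lines, gives $\Theta=\mathbb R^d$, and then $Z=e^\Lambda$ on $\mathbb C^d$. Consequently,

$$\operatorname{Re}\Lambda(z)\le\Lambda(\operatorname{Re}z).\tag{5.1}$$

By the Riemann–Lebesgue lemma, for every real $g\neq0$,

$$\operatorname{Re}\Lambda(\mathrm itg)\to-\infty\quad\text{as }t\to\pm\infty.\tag{5.2}$$

*Step 2. $\Lambda$ grows at least quadratically.* For an exponent $\zeta\ne0$, choose $s\in\mathbb C^d$ with $\zeta\cdot s=\mathrm i\pi$. The operation $F\mapsto\frac12(F+F(\cdot+s))$ lowers the degree of the coefficient of $e^{\zeta\cdot u}$, or removes that term. It does not raise the other degrees. Repeating such operations, we obtain a polynomial

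$$\Phi(z)=\sum_k\lambda_k\Lambda(z+s_k),\qquad\lambda_k>0,\quad\sum_k\lambda_k=1,\quad s_0=0.$$

By (5.1) and convexity,

$$\operatorname{Re}\Phi(z)\le\tfrac12\Lambda(2\operatorname{Re}z)+K.\tag{5.3}$$

For a real unit vector $g$, write $\Phi(\tau g)=\sum_ja_j(g)\tau^j$, $\tau\in\mathbb C$. By (5.1) and (5.2), $\operatorname{Re}\Phi(\mathrm itg)\to-\infty$ as $t\to\pm\infty$. So this polynomial has degree at least two. By compactness, $\max_{j\ge2}|a_j(g)|\ge\kappa$ for all unit $g$.

A nonzero polynomial $\sum_{j=2}^{\deg\Phi}b_j\tau^j$ has positive real part somewhere in the half-disc $\{|\tau|\le1,\ \operatorname{Re}\tau\ge0\}$, as its lowest term shows near $0$. By compactness and homogeneity, the maximum of its real part there is at least $\kappa\max_j|b_j|$. Apply this with $b_j=a_j(g)t^j$, $t\ge1$. Using (5.3) and convexity once more, we get

$$\kappa t^2-K(1+t)\le\max_{|\tau|\le t,\ \operatorname{Re}\tau\ge0}\operatorname{Re}\Phi(\tau g)\le\tfrac12\max\{0,\Lambda(2tg)\}+K.$$

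Hence

$$\Lambda(u)\ge\kappa|u|^2-K,\qquad u\in\mathbb R^d.\tag{5.4}$$

*Step 3. $\Lambda$ grows at most quadratically.* Let $x\in\mathbb R^d$. By (5.4), the function $\theta\cdot x-\Lambda(\theta)$ attains its maximum, which is at most $K(1+|x|^2)$. At the maximizer $\theta$, the law $\nu_\theta$ has mean $x$.

Since $N$ is admissible, there is $u_*$ such that

$$I=\int e^{u_*\cdot c+\Lambda(u_*+\alpha Bc)}\nu(dc)<\infty .$$

Write this integral with respect to $\nu_\theta$. Its integrand is then convex in $c$, and Jensen's inequality gives

$$\log I\ge\Lambda(\theta)+(u_*-\theta)\cdot x+\Lambda(u_*+\alpha Bx).$$

Therefore $\Lambda(u_*+\alpha Bx)\le K(1+|x|^2)$ for every $x$. The matrix $B$ is invertible, so (5.1) yields

$$\operatorname{Re}\Lambda(z)\le K(1+|z|^2),\qquad z\in\mathbb C^d.$$

The Borel–Carathéodory inequality, applied on complex lines through the origin, shows that $\Lambda$ is a polynomial of degree at most two. Thus $\nu$ is Gaussian. □
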